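# Decomposition Attacks with Retries: A Short Proof of the Security–Utility Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposition attack obtains the pieces of a harmful task through requests that benign users also make. Sun, Zhao, Liu, Cao, and Xiao determined the lowest attack success rate that a stateful defense can enforce when attack and benign roles are exchangeable, each operation allows $R$ attempts, and at most a fraction $\beta$ of the matching benign requests may be blocked. We give a simpler proof of their theorem. Charge the defender $1-\beta$ for each benign block and a further $\beta$ for each benign workflow that is never served. The budget then says exactly that the mean charge is at most $\beta$, and the lower bound becomes one line of linear inequalities. The same argument proves their one-attempt and per-workflow frontiers. It also covers unequal retry limits and, for portfolio success, tasks that share operations.

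## 1 Introduction

An attacker who cannot obtain a harmful result from a language model service may instead request its parts under unlinkable identities and assemble them elsewhere. If benign users ask for the same parts, stopping the attacker means refusing some of them too. Sun et al. [8] quantify this tradeoff. Their main result, the finite-retry frontier, gives the least achievable attack success rate as

$$
\max\left\{0,\;1-\frac{\beta}{d\{R-(R-1)\beta\}}\right\},
$$

where $d$ is the total benign share of the least requested operation of each task.

The obstacle in proving this formula is that the budget constrains a ratio. A block triggers a retry, so a defense changes both the number of blocked requests and the number of emitted requests. The original proof estimates the two numbers separately, combines the estimates by a monotonicity argument, and inverts the resulting rational function. We show that these steps can be removed.

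**Proof approach.** We replace the ratio by one nonnegative charge per benign workflow. The charge is zero for a workflow served at once and $R-(R-1)\beta$ for a workflow never served. Markov's inequality then produces the factor in the denominator, and it is tight for a defense that creates only these two outcomes.

**Contributions.**

1. *A simpler proof.* We prove the finite-retry frontier, including attainment, under its original assumptions. No result of [8] is used.
2. *One argument for three frontiers.* The proof also gives the one-attempt and per-workflow frontiers, for both worst-task and portfolio success.
3. *An extension.* Because the charge does not depend on $R$ or on the tasks, it handles unequal retry limits and shared operations.

## 2 Background and Related Work

Earlier work supplies both the frontier and the general device we use to simplify its proof.

### 2.1 Capability composition and its limits

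Glukhov et al. study the information leaked by combining permissible answers [2], and Jones et al. demonstrate misuse through combinations of individually safe models [5]. La Malfa et al. ask how much state a defender needs when the fragments arrive in one conversation [6]. Mattsson et al. prove tradeoffs between helpfulness and harm when advice cannot depend on its recipient [7]. These questions differ from the pricing of benign retries studied here.

The closest work is that of Sun et al. [8], whose Appendices A.3 and A.4 contain the only earlier proofs of these frontiers that we know. The model and Theorems 1 and 2 below are theirs. We keep their comparison of attack and benign workflows, their union bound over operations, and their common-coin defense. We replace their retry accounting.

### 2.2 Linearizing a ratio

Studying a ratio $N/E$ through the difference $N-\beta E$ is the parametric method of fractional programming, due to Isbell and Marlow [3], Jagannathan [4], and Dinkelbach [1]. We apply this idea to a single workflow. Since a workflow receives at most one answer, adding $\beta$ makes the difference nonnegative, which is what Markov's inequality requires.

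## 3 Problem Formulation and Threat Model

This section restates the model of [8]. We describe the tasks, the defender, the benign traffic, and the metrics.

### 3.1 Tasks and attacker capabilities

There are finitely many tasks $h$, each with a finite nonempty set $I_h$ of necessary *operations*. A request for operation $i$ of task $h$ has *type* $(h,i)$. Types are task-local and disjoint, so no request has two of them.

A *workflow* requests one operation until it receives an answer or has been blocked $R\ge1$ times. In the latter case it is *denied*. The attacker has one workflow for each type, and $F_{hi}$ is the event that this workflow is denied. Task $h$ fails exactly on $\bigcup_{i\in I_h}F_{hi}$.

### 3.2 Defender observations and capabilities

The defender allows or blocks each request as it arrives. Its policy may use the entire visible history, the exact type of each request, private randomness, and unlimited computation. It does not see which answers go to the attacker.

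### 3.3 Requests from other users

Benign workflows of the same types are called *controls*. They arrive as a stationary marked process whose rate is normalized to one. A *typical control* follows the per-arrival distribution, averaged also over the defender's randomness. It has type $(h,i)$ with probability $p_{hi}$, and we put

$$
d=\sum_h\min_{i\in I_h}p_{hi}.
$$

The key assumption is *reached-history role exchangeability*. Given the visible history and given that attempt $j$ is reached, swapping the attack and control roles affects only the destination of the answer. Requests, visible identities, defender randomness, decisions, and later retry transitions all stay the same. As in [8, Appendix A.4], the swap compares the attack workflow with a typical control of its type that meets the same history on arrival.

### 3.4 Security and utility metrics

The *worst-task attack success rate* is $\mathrm{ASR}=\max_h\Pr(h\text{ succeeds})$. The *portfolio ASR* is the probability that some task succeeds, so it is at least the worst-task ASR. When a portfolio is specified, $h$ ranges over its tasks.

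Let a typical control emit $L$ requests, of which $K$ are blocked. The ensemble-expected rates of emitted and blocked requests are $\mathbb EL$ and $\mathbb EK$. A policy *meets budget* $\beta\in[0,1]$ if $\mathbb EK/\mathbb EL\le\beta$.

## 4 The Frontier from an Additive Charge

We first state the one-attempt frontier. We then state and prove the finite-retry frontier, whose proof also covers one attempt. Finally, we relax two assumptions.

### 4.1 One attempt

The one-attempt setting has a finite campaign in place of a stream. Type $(h,i)$ has one attack request and $c_{hi}\ge1$ controls. Here exchangeability means that, given any prefix of the visible trace and the defender's seed, the attack request is uniform among these $c_{hi}+1$ requests. Let $D=\sum_h\min_i c_{hi}$.

**Theorem 1 (One-attempt frontier [8, Theorem 1]).** *In this setting, let the defender know an operation minimizing $c_{hi}$ for each task. Among policies that block at most $B$ controls in expectation, the least worst-task ASR and the least portfolio ASR both equal $\max\{0,1-B/D\}$.*

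A uniformly chosen control plays the part of the typical control in the proof below. Appendix A.1 gives the substitution.

### 4.2 Finite retry

**Theorem 2 (Finite-retry frontier [8, Theorem 2]).** *In the model of Section 3, let $d>0$ and let the defender know the shares $p_{hi}$. Among policies that meet budget $\beta$, the least worst-task ASR and the least portfolio ASR both equal*

$$
\max\left\{0,\;1-\frac{\beta}{\kappa d}\right\},\qquad \kappa=R-(R-1)\beta .
$$

*Proof.* Charge a control $1-\beta$ for each block, plus $\beta$ if it is denied. Its charge $Z$ is nonnegative, equals $0$ if it is served at once, and equals $\kappa$ if it is denied. The number of answers it receives is $L-K=1-\mathbf 1_{\text{denied}}$, so $Z=\beta+K-\beta L$. Hence

$$
\text{a policy meets budget }\beta\quad\Longleftrightarrow\quad\mathbb EZ\le\beta. \tag{1}
$$

*Lower bound.* Swapping roles at the first attempt preserves the decisions on a workflow, so a typical control of type $(h,i)$ is denied with probability at least $\Pr(F_{hi})$. Every policy that meets the budget therefore satisfies

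$$
\beta\;\ge\;\mathbb EZ\;\ge\;\kappa\sum_h\sum_{i\in I_h}p_{hi}\Pr(F_{hi})\;\ge\;\kappa d\,(1-\mathrm{ASR}). \tag{2}
$$

The middle step keeps only the charges of denied controls. The last step is the union bound $\sum_i\Pr(F_{hi})\ge1-\mathrm{ASR}$ for each task.

*Attainment.* Fix an operation of least share in each task. Toss one private coin with heads probability $x=\min\{1,\beta/(\kappa d)\}$. Block a request exactly when the coin shows heads and the request is for one of the fixed operations. Every control is then denied or served at once, so $\mathbb EZ=\kappa dx\le\beta$. On heads every task fails, so both success rates are at most $1-x$. ∎

If $d=0$, the same policy with $x=1$ stops every task at no charge.

Sun et al. also consider a budget $f$ on the share of denied controls [8, Equation 6]. That budget reads $\mathbb EZ\le f$ for $Z=\mathbf 1_{\text{denied}}$. The lower bound and attainment apply with $1$ and $f$ in place of $\kappa$ and $\beta$, and give their value $\max\{0,1-f/d\}$.

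### 4.3 Unequal retry limits and shared operations

Equivalence (1) involves neither $R$ nor the tasks. We can therefore let the sets $I_h$ overlap and give each operation $i$ its own control share $p_i$ and limit $R_i$, common to both roles. The attacker has one workflow per operation and uses its answer in every task that needs it. Exchangeability is assumed for each operation. Define

$$
w_i=p_i\{R_i-(R_i-1)\beta\},
$$

and let $W$ be the least total weight of a set of operations that meets every $I_h$.

**Corollary 1 (Weighted frontier).** *If $W>0$, the least portfolio ASR under budget $\beta$ is $\max\{0,1-\beta/W\}$. If the sets $I_h$ are disjoint, then $W=\sum_h\min_{i\in I_h}w_i$ and the least worst-task ASR has the same value.*

To stop every task, the defender must deny a set of operations of weight at least $W$. Appendix A.2 gives the proof. Sun et al. use hitting sets in a similar way to bound the cost of zero ASR [8, Appendix A.2].

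## 5 Discussion and Limitations

The original proof is already elementary, and the saving lies in its accounting. Table 1 lists the differences. Its middle column uses the notation of [8], where $N$ and $E$ are the blocked and emitted rates, $f$ is the denied share, and $x=1-\mathrm{ASR}$.

*Table 1: Steps of the two proofs.*

| Step | Sun et al. [8] | This proof |
|---|---|---|
| Costs tracked | $N$, $E$, and $f$ | $\mathbb EZ$ |
| Estimates | $f\ge dx$, $\;N\ge Rdx$, $\;E\le1+N-dx$ | Chain (2) |
| Combining them | Check $dx\le1$, then use monotonicity of $N/(1+N-dx)$ | Not needed |
| Reaching the formula | Invert $Rdx/(1+(R-1)dx)$ | Divide by $\kappa d$ |
| Attainment | Compute $f$, $N$, $E$ and check equality | Compute $\mathbb EZ$ |
| One attempt | Separate bound and construction | Same bound and construction |

The scope of the theorem is unchanged. It requires exchangeability, and a defender with independent evidence about roles may do better. The budget is an ensemble average, so the optimal policy can exceed it in a campaign where the coin shows heads.

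Corollary 1 does not determine worst-task ASR when tasks overlap. For example, take three operations of share $1/3$, let the tasks be the three pairs, and set $R=1$ and $\beta=1/3$. The least portfolio ASR is $1/2$, whereas blocking one uniformly chosen operation gives worst-task ASR $1/3$.

## 6 Conclusion

A cap on the fraction of blocked requests is equivalent to a cap on the mean of a nonnegative charge per workflow. In that form, the finite-retry frontier follows from Markov's inequality, a union bound, and one coin toss.

## Appendix A: Proofs and Formal Details

The proof of Theorem 2 is complete in Section 4.2. This appendix applies it to the finite campaign and to the weighted model.

### A.1 Proof of Theorem 1

Let the typical control be uniform among all $C=\sum_{h,i}c_{hi}$ controls. Then $p_{hi}=c_{hi}/C$ and $d=D/C$. We may assume $B\le C$, since a larger budget permits nothing more and $D\le C$. Set $R=1$ and $\beta=B/C$, so that $\kappa=1$.

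Condition on the full visible trace and the seed, which fix every decision. Within type $(h,i)$ the attack request has a uniform position, and hence so does a uniformly chosen control. The two are therefore blocked with equal probability.

This is the only consequence of exchangeability that the proof of Theorem 2 needs, and stationarity served only to define the typical control. That proof gives the value $\max\{0,1-\beta/d\}=\max\{0,1-B/D\}$. ∎

### A.2 Proof of Corollary 1

Use the same charge, so that (1) still holds. A denied control for operation $i$ is charged $R_i-(R_i-1)\beta$. Let $F_i$ be the event that the attack workflow for $i$ is denied. The first two steps of (2) give

$$
\beta\;\ge\;\sum_i w_i\Pr(F_i)\;=\;\mathbb E\sum_i w_i\mathbf 1_{F_i}.
$$

Whenever all tasks fail, the denied operations meet every $I_h$ and so weigh at least $W$. Thus $\beta\ge W\Pr(\text{all tasks fail})$, which is the portfolio bound. If the sets $I_h$ are disjoint, grouping the sum by task and applying the union bound gives $\beta\ge W(1-\mathrm{ASR})$ for worst-task ASR.

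For attainment, fix a set of weight $W$ that meets every $I_h$. With probability $x=\min\{1,\beta/W\}$, block all requests for its operations, and otherwise block nothing. Then $\mathbb EZ=Wx\le\beta$, and all tasks fail together with probability $x$. ∎
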